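# Learning-Augmented Control without Ground Truth: Sharp Thresholds for Learning Confidence from Noisy Outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learning-augmented controller receives a machine-learned forecast and a nominal one, and should perform as well as the more accurate of the two allows. Existing guarantees score the forecasts against true parameters that are revealed afterwards. We determine when this goal can be reached from partial, noisy and action-dependent measurements alone. We study regret bounds made of a multiple of the smaller forecast error, $\Gamma$ times the noise energy, and an additive term. For input-constrained contractive nonlinear systems, two thresholds $\Gamma_{\rm a}$ and $\Gamma_{\rm p}$ govern the optimal additive term over $T$ steps. It is $\Theta(T)$ below $\Gamma_{\rm a}$, it is $\Theta(\log T)$ for $\Gamma_{\rm a}<\Gamma<\Gamma_{\rm p}$, and it is $O(1)$ above both. In the middle regime every deterministic policy fails, yet $O(\log T)$ randomly timed audits of the forecasts suffice. These rates hold when audits have bounded length. Otherwise the upper bounds lose one factor of $\log T$, which an example shows to be necessary in the middle regime. For linear quadratic control, including unstable plants, we find the entire region of achievable error and noise gains, up to its boundary.

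## I. Introduction

Forecasts produced by machine learning (ML) can greatly improve Model Predictive Control (MPC), and they can also be badly wrong. Learning-augmented control hedges between such a forecast and a nominal one by tuning a confidence parameter online. Li et al. [2] developed this approach for Linear Quadratic Control (LQC). Li [1] extended it to constrained nonlinear systems, with a competitive ratio governed by the harmonic mean of the two squared forecast errors and a learning term of order $\sqrt{Tk}$, where $k$ is the prediction window. Online policy selection [3] offers a related way to tune confidence.

These methods rely on full information about the past. In practice a controller has sensors, which reveal part of the disturbance, contain noise, and may be informative only in some operating conditions. A controller that follows a wrong forecast may never visit a state in which the mistake is visible. Partial and noisy feedback is posed as an open direction in [1], where impossibility results for nonlinear systems are also requested. This leads to our question: *for which plants and sensors can a controller learn which forecast to trust, and at what cost?*

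Neighboring theories do not answer it. Regret-optimal measurement feedback [4], [5] treats linear plants and, in our terms, one forecast. Minimax adaptive control and estimation [6], [7] treat finitely many linear models under a worst-case gain criterion, which does not demand near-clairvoyant cost when a forecast is right. Finite partial-monitoring games have regret $0$, $\tilde\Theta(\sqrt T)$, $\Theta(T^{2/3})$ or $\Theta(T)$ against the best fixed action [8]. Label-efficient prediction [9] and bandit access to predictors [10] also lead to polynomial rates. The guarantee sought in learning-augmented control turns out to have a different classification.

**Contributions.** We seek bounds of the form
$$\text{expected regret}\;\le\;\alpha\,(\text{smaller squared forecast error})+\Gamma\,(\text{noise energy})+R .$$
For every nonlinear system in our class, Theorems 1 and 2 locate the noise gains at which the optimal $R$ changes order (Table I). The lower bounds hold for all randomized policies and all $\alpha$. The upper bounds come from one algorithm, Audited Confidence Learning (ACL), with a window $k=O(\log T)$. In particular, the optimal $R$ is at most polylogarithmic or else linear, except possibly at the single gain $\Gamma_{\rm a}$.

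For LQC, Theorems 3 and 4 determine both gains. Two forecasts allow the same pairs $(\alpha,\Gamma)$ as one forecast, subject to one extra frequency-domain inequality $\Gamma>\Gamma_\star$.

Our confidence update is in the spirit of Blackwell approachability [11], and the audits use importance sampling as in [9]. The thresholds compare regret with information, as does the decision-estimation coefficient [12]. The LQC policy keeps a worst-case performance account for each hypothesis, an idea also used in [6].

| System | Gains | Randomized policies | Deterministic policies |
|---|---|---|---|
| Nonlinear | $\Gamma<\Gamma_{\rm a}$ | $\Theta(T)$ | $\Theta(T)$ |
| Nonlinear | $\Gamma_{\rm a}<\Gamma<\Gamma_{\rm p}$ | $\Theta(\log T)$ | $\Theta(T)$ |
| Nonlinear | $\Gamma>\max\{\Gamma_{\rm a},\Gamma_{\rm p}\}$ | $O(1)$ | $O(1)$ if $\Gamma>2\Gamma_{\rm p}$ |
| LQC | $\gamma(\alpha,\Gamma)<1$ and $\Gamma>\Gamma_\star$ | $O(1)$ | $O(1)$ |
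| LQC | $\gamma(\alpha,\Gamma)>1$ or $\Gamma<\Gamma_\star$ | $\Omega(T)$ | $\Omega(T)$ |

*Table I. The optimal additive term. The nonlinear rows are stated for large $\alpha$ and short audits (Definition 2). The condition $\gamma<1$, defined in (9), solves the problem with one forecast.*

**Notation.** Let $[T]=\{0,\dots,T-1\}$. For a sequence $s$, $\|s\|$ is its $\ell_2$-norm, $\|s\|_1=\sum_t\|s_t\|$, and $s_{\mathcal B}$ is its restriction to an interval $\mathcal B$. The letter $C$ denotes constants that may change from line to line. They depend on the system and the chosen gains, but not on $T$ or on the forecasts, true parameters or noise.

## II. Preliminaries and Problem Formulation

Consider a system with known initial state $x_0\in\mathsf X$,
$$x_{t+1}=f(x_t,u_t;\phi_t^\star),\qquad y_t=g(x_t,u_t;\phi_t^\star)+v_t,\qquad u_t\in\mathsf U,\quad t\in[T].$$
The parameters $\phi^\star_t\in\Phi$, the states and the costs are not revealed. The controller sees only $y_t$, after choosing $u_t$. For sequences $u$ and $\phi$, write $y_t(u;\phi)$ for the noise-free output, and let
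$$J(u;\phi)=\sum_t c(x_t,u_t;\phi_t),\qquad \Delta(u;\phi)=J(u;\phi)-\min_{u'}J(u';\phi).$$
Thus $\Delta(u;\phi^\star)$ is the regret against the clairvoyant optimum $J^\star$.

The controller has a *pair* $\mathbf p=(\phi^0,\phi^1)$ of forecasts with values in $\Phi$: the nominal forecast $\phi^0$ and the ML forecast $\phi^1$. At time $t$ it knows their entries up to time $t+k-1$. Entries are not revised.

**Assumption 1 (Smoothness and contraction).** The sets $\mathsf X,\mathsf U,\Phi$ are compact and convex. The functions $f,g,c$ are twice continuously differentiable near $\mathsf X\times\mathsf U\times\Phi$. On this set, $f$ takes values in $\mathsf X$ and $\|\partial_xf\|\le\rho$ for some $\rho\in(0,1)$.

### A. Preliminaries: Confident Plans and Information

For a confidence $\lambda\in[0,1]$, let $u^\lambda(\mathbf p)$ minimize
$$J_\lambda(u)=\lambda J(u;\phi^1)+(1-\lambda)J(u;\phi^0),$$
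and put $\Delta_\lambda(u;\mathbf p)=J_\lambda(u)-\min J_\lambda$. In particular, $\Delta_i(u;\mathbf p)=\Delta(u;\phi^i)$ for $i\in\{0,1\}$. We average the two costs, whereas [1] averages the two forecasts. We omit $\mathbf p$ when it is clear.

**Assumption 2 (Quadratic growth).** There is $\mu>0$ such that $\Delta_\lambda(u)\ge\mu\|u-u^\lambda\|^2$ for all horizons, pairs, confidences and feasible inputs.

This is a global counterpart of the second-order conditions in [1], [13]. It holds for linear dynamics with costs that are jointly convex and strongly convex in the input. It also holds for any system satisfying Assumption 1 once a sufficiently large quadratic input penalty is added, by (13) below.

The output gap between the forecasts is $d_t(u)=y_t(u;\phi^1)-y_t(u;\phi^0)$. Define
$$I(u;\mathbf p)=\sum_t\|d_t(u)\|^2,\qquad \delta_t=\max_u\|d_t(u)\|,\qquad \bar I(\mathbf p)=\sum_t\delta_t^2 .$$
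Here $I$ is the information obtained by executing $u$. In $\bar I$, a different input sequence may be used for each $t$. The cost of hedging between the forecasts is
$$V_\lambda(\mathbf p)=\min_u\{\lambda\Delta_1(u)+(1-\lambda)\Delta_0(u)\}.$$

**Definition 1 (Active and passive thresholds).** With suprema over pairs of all lengths and $\inf\emptyset=\infty$, let
$$\Gamma_{\rm a}=\inf\Big\{\Gamma\ge0:\ \sup_{\mathbf p,\lambda}\big[V_\lambda(\mathbf p)-\Gamma\lambda(1-\lambda)\bar I(\mathbf p)\big]<\infty\Big\},$$
$$\Gamma_{\rm p}=\inf\Big\{\Gamma\ge0:\ \sup_{\mathbf p}\big[\Delta_0(u^1(\mathbf p);\mathbf p)-\Gamma I(u^1(\mathbf p);\mathbf p)\big]<\infty\Big\}.$$

Both are defined by noise-free, open-loop problems. The first compares the cost of hedging with the information available by probing. The second compares the cost of following the wrong forecast with the information gained while doing so.

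An *audit* of time $t$ applies $m$ inputs chosen to separate the forecasts at that time. It guarantees the gap
$$\delta_{m,t}=\max_{u_{t-m+1},\dots,u_t}\ \min_{u_0,\dots,u_{t-m}}\|d_t(u)\|,\tag{1}$$
where inputs with negative indices are omitted. Let $\bar I_m(\mathbf p)=\sum_t\delta_{m,t}^2$.

**Definition 2 (Short audits).** The system has *short audits* if, for every $\theta>0$, there is $m$ with $\sup_{\mathbf p}[\bar I(\mathbf p)-(1+\theta)\bar I_m(\mathbf p)]<\infty$.

**Lemma 1.** Under Assumption 1, either of the following implies short audits.

(a) $f=Ax+Bu+h(\phi)$, and $g$ is a polynomial in $x$ with coefficients depending on $(u,\phi)$.

(b) Parameters are identifiable by probing: $\|\phi^1-\phi^0\|^2\le C(\bar I(\mathbf p)+1)$ for all pairs.

The proof is in Appendix D.

### B. Problem Formulation

An adversary fixes $\phi^\star$, $\mathbf p$ and a noise envelope $\nu=(\nu_t)$ in advance. The noise $v_t$ may be any function of $u_0,\dots,u_t$ with $\|v_t\|\le\nu_t$. The controller does not know $\nu$ and may randomize. With $\varepsilon^i=\phi^\star-\phi^i$, we require that for every adversary
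$$\mathbb E\,\Delta(u;\phi^\star)\le\alpha\min\{\|\varepsilon^0\|^2,\|\varepsilon^1\|^2\}+\Gamma\|\nu\|^2+R.\tag{2}$$
Let $R_T(\alpha,\Gamma)$ be the infimum of the values $R$ attainable by a policy.

The minimum in (2) lies between $\varpi$ and $2\varpi$, where $\varpi=\|\varepsilon^0\|^2\|\varepsilon^1\|^2/(\|\varepsilon^0\|^2+\|\varepsilon^1\|^2)$ is the unweighted form of the error measure in [1]. When $J^\star>0$, (2) therefore bounds the expected cost ratio by $1+(2\alpha\varpi+\Gamma\|\nu\|^2+R)/J^\star$. Revealed parameters correspond to $g=\phi$ and $\nu=0$.

## III. Learning-Augmented Control with Audits

Assumptions 1 and 2 are in force in this section and in Section IV-A.

### A. Sensitivity Analysis

We regard a restricted pair $\mathbf p_{\mathcal B}$ as an instance of its own, started from $x_0$ at the first time of $\mathcal B$. The next three lemmas are proved in Appendices A–C.

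**Lemma 2 (Forgetting).**

(a) $J$ and $I$ are $C$-Lipschitz in $u$ for $\|\cdot\|_1$, and
$$\|y_t(u;\phi)-y_t(u';\phi')\|\le C\sum_{s\le t}\rho^{t-s}\big(\|u_s-u_s'\|+\|\phi_s-\phi_s'\|\big).$$

(b) If $[T]$ is split into $q$ intervals $\mathcal B$, then $\big|\Delta_\lambda(u;\mathbf p)-\sum_{\mathcal B}\Delta_\lambda(u_{\mathcal B};\mathbf p_{\mathcal B})\big|\le Cq$.

(c) The sums of $\|d_t(u)\|^2$, $\delta_t^2$ and $\delta_{m,t}^2$ over an interval $\mathcal B$ are within $C$ of $I(u_{\mathcal B};\mathbf p_{\mathcal B})$, $\bar I(\mathbf p_{\mathcal B})$ and $\bar I_m(\mathbf p_{\mathcal B})$, respectively. Also $0\le\delta_t-\delta_{m,t}\le C\rho^m$. These constants do not depend on $m$.

Let $\hat u^\lambda_t$ be the time-$t$ input of the plan $u^\lambda$ for the forecasts restricted to $(t-k,t+k)\cap[T]$. This receding-horizon input is available at time $t$.

**Lemma 3 (Locality).** For a suitable $k=O(\log T)$, both $u=u^\lambda(\mathbf p)$ and $u=\hat u^\lambda$ satisfy $\|u_{\mathcal B}-u^\lambda(\mathbf p_{\mathcal B})\|_1\le C$ for every interval $\mathcal B$ and every $\lambda$.

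This is a version of the exponentially decaying perturbation bounds of [13], [14] and of the turnpike property [15].

**Lemma 4 (Transfer).** For $\theta\in(0,1]$ and all $u,\phi,\phi'$,
$$\Delta(u;\phi)\le(1+\theta)\Delta(u;\phi')+(C/\theta)\|\phi-\phi'\|^2 .$$

### B. Audited Confidence Learning

By Lemma 4 it suffices to control $\Delta_0$ and $\Delta_1$, which the controller can compute. We keep a *credit* $W_i>0$ for each hypothesis "$\phi^i$ is the truth." The credit is spent on regret incurred under that hypothesis. It is earned from measurements that the hypothesis must explain as noise. Time is divided into blocks, and each block uses
$$\lambda=\frac{W_0}{W_0+W_1},\qquad H=\beta(W_0+W_1).\tag{3}$$
The block is *complete* once it has covered $H$ units of information.

**Lemma 5 (Credit growth).** Let $0<\Gamma''<\Gamma'$, and let $\beta>0$ satisfy $\chi:=(1-\beta\Gamma'')(1+\beta\Gamma')>1$. Suppose $D_i,r_i\ge0$ and
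$$D_0/W_0+D_1/W_1\le\beta\Gamma''.\tag{4}$$
Then $W_i'=W_i-D_i+\Gamma'r_i$ is positive. If also
$$\lambda r_1+(1-\lambda)r_0\ge\lambda(1-\lambda)H,\tag{5}$$
then $W_0'W_1'\ge\chi W_0W_1$.

*Proof.* Positivity follows from $\beta\Gamma''<1$. Dividing (5) by $\lambda(1-\lambda)(W_0+W_1)$ gives $r_0/W_0+r_1/W_1\ge\beta$. For $p_i,q_i\ge0$,
$$(1-p_0+q_0)(1-p_1+q_1)\ge(1-p_0-p_1)(1+q_0+q_1).\tag{6}$$
Apply this with $p_i=D_i/W_i$ and $q_i=\Gamma'r_i/W_i$. ∎

The product of the credits grows geometrically whatever the measurements say. Hence there are only $O(\log T)$ blocks, and one audit per block will be enough.

### C. Algorithm Description

**Algorithm 1 (ACL).** The parameters are $\beta$, $\Gamma'$, a margin $\eta\in[0,\frac12]$, an audit length $m$, a floor $W_{\min}$ and a fee $C_0$. Both credits start at $W_{\min}$ if $\eta=0$, and at $W_{\min}/\eta$ otherwise. Repeat the following until time $T$.

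1. If $\eta=0$, raise any credit below $W_{\min}$ to $W_{\min}$. Compute (3) and open a block $\mathcal B$ at the current time $t_0$. The block is complete at the first time the sum of the increments $h_t$ below reaches $H$.

2. If $\lambda\ge1-\eta$, *trust* forecast $j=1$. Otherwise, if $\lambda\le\eta$, trust $j=0$. In either case apply $\hat u^j$, and set
$$h_t=\|d_t(u)\|^2,\qquad r_i=\sum_{t\in\mathcal B}\|y_t-y_t(u;\phi^i)\|^2 .$$

3. If neither forecast is trusted, *audit*. Set $h_t=\delta_{m,t}^2$ for $t\ge t_0+m-1$, and $h_t=0$ earlier. Draw $\xi$ uniformly from $(0,H]$, and let $\tau$ be the first time with $\sum_{t=t_0}^\tau h_t\ge\xi$. Apply $\hat u^\lambda$, except in the $m$ steps ending at $\tau$, which use a maximizer in (1). Set
$$r_i=H\,\|y_\tau-y_\tau(u;\phi^i)\|^2/h_\tau .$$
If no such $\tau<T$ exists, apply $\hat u^\lambda$ throughout and set $r_i=0$.

4. Set $D_i=0$ if forecast $i$ was trusted, and $D_i=\Delta_i(u_{\mathcal B};\mathbf p_{\mathcal B})+C_0$ otherwise. Update $W_i\leftarrow W_i-D_i+\Gamma'r_i$.

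In an audit block, $h_t$ depends only on $t_0$ and the forecasts up to time $t$. A window $k\ge m$ therefore lets the controller begin the audit on time. The algorithm uses neither $\nu$ nor the forecast errors.

## IV. Main Results

We first treat nonlinear systems and then revisit LQC.

### A. Competitive Control Guarantee

**Theorem 1.** In each of the following cases there is a finite $\alpha$, independent of $T$, for which ACL with $k=O(\log T)$ satisfies (2).

(i) If $\Gamma>\Gamma_{\rm a}$, then $R=O(\log T)$ with short audits, and $R=O(\log^2T)$ in general.

(ii) If $\Gamma>\max\{\Gamma_{\rm a},\Gamma_{\rm p}\}$, then $R=O(1)$ with short audits, and $R=O(\log T)$ in general.

(iii) If $\Gamma>2\Gamma_{\rm p}$, then $R=O(1)$ and the policy is deterministic.

In every case the policy makes $O(\log T)$ audits.

*Proof.* Choose $\Gamma_1<\Gamma_2<\Gamma''<\Gamma'<\Gamma$, with $\Gamma_1$ above the threshold of the case at hand, and choose $\beta$ as in Lemma 5. In case (i) take $\eta=0$. In case (ii) take $\eta\in(0,\frac12)$ with $(1-\eta)\Gamma_1>\Gamma_{\rm p}$. In case (iii) take $\eta=\frac12$ and $m=1$. Then $(1-\eta)\Gamma_1>\Gamma_{\rm p}$ again, and there are no audit blocks.

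In cases (i) and (ii), choose $m$ so that $\Gamma_1\bar I\le\Gamma_2\bar I_m+C$ for all pairs of length at most $T$. With short audits, $m$ is a constant. In general, $m=O(\log T)$ suffices by Lemma 2(c). Finally, let $W_{\min}$ be a large constant multiple of $m$.

*Step 1: the hypotheses of Lemma 5 hold.* For all vectors $y,b_0,b_1$,
$$\lambda\|y-b_1\|^2+(1-\lambda)\|y-b_0\|^2\ge\lambda(1-\lambda)\|b_1-b_0\|^2 .$$
This gives (5) in every complete block, because an audit ensures $\|d_\tau(u)\|^2\ge h_\tau$.

We prove (4) by induction over blocks. If $\eta>0$, the product of the credits has not decreased, so $W_0+W_1\ge2W_{\min}/\eta$. Hence, for any $\eta$, the credit of each forecast that is not currently trusted is at least $W_{\min}$.

Consider an audit block, complete or not. By Lemma 3, $u_{\mathcal B}$ is within $Cm$ of $u^\lambda(\mathbf p_{\mathcal B})$ in $\|\cdot\|_1$. Lemma 2(c) gives $\bar I_m(\mathbf p_{\mathcal B})\le H+Cm$. By Lemma 2(a) and $\Gamma_1>\Gamma_{\rm a}$,
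$$\lambda D_1+(1-\lambda)D_0\le V_\lambda(\mathbf p_{\mathcal B})+Cm\le\Gamma_2\lambda(1-\lambda)H+Cm .$$
Dividing by $\lambda(1-\lambda)(W_0+W_1)\ge W_{\min}/2$ gives
$$D_0/W_0+D_1/W_1\le\beta\Gamma_2+Cm/W_{\min}.\tag{7}$$

Next consider a block that trusts forecast 1; the other case is symmetric. Here $D_1=0$ and $I(u_{\mathcal B};\mathbf p_{\mathcal B})\le H+C$. Lemmas 2(a) and 3, together with $(1-\eta)\Gamma_1>\Gamma_{\rm p}$, give $D_0\le(1-\eta)\Gamma_1H+C$. Since $W_0\ge(1-\eta)(W_0+W_1)$, inequality (7) holds again. For large $W_{\min}/m$, it implies (4).

*Step 2: there are $O(\log T)$ blocks.* After $N$ complete blocks, $W_0+W_1\ge2\sqrt{W_0W_1}\ge2W_{\min}\chi^{N/2}$. A further block can be complete only if $H\le CT$.

*Step 3: the credits pay for the regret.* Fix $i$. Split $[T]$ into the blocks that do not trust $i$ and the maximal runs of blocks that do. If there are $N'$ intervals of the first kind, there are at most $N'+1$ of the second. On each run $\mathcal B$, Lemma 3 gives $\Delta_i(u_{\mathcal B};\mathbf p_{\mathcal B})\le C$. By Lemma 2(b), a fee $C_0$ depending only on the system therefore ensures $\Delta_i(u)\le\sum D_i+C_0$, where the sum is over blocks. The final credit is positive, so
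$$\Delta_i(u)\le\Gamma'\sum r_i+R'.$$
Here $R'$ bounds the sum of $C_0$, the initial credit and the amounts added in line 1. We may take $R'=O(m\log T)$ if $\eta=0$, and $R'=O(m)$ otherwise.

*Step 4: noise and forecast error pay for the credits.* For every input sequence, Lemma 2(a) gives
$$\|y_t-y_t(u;\phi^i)\|\le\nu_t+e_t,\qquad e_t:=C\sum_{s\le t}\rho^{t-s}\|\varepsilon_s^i\|.$$
The sequence $\nu+e$ is deterministic, and $\|e\|\le C\|\varepsilon^i\|$. In a trust block, $r_i\le\sum_{t\in\mathcal B}(\nu_t+e_t)^2$. In an audit block, the history before the block determines $\mathcal B$, $H$ and $(h_t)$, and $\Pr(\tau=t\mid\text{history})\le h_t/H$. The same bound thus holds in conditional expectation. Summing over blocks gives $\mathbb E\sum r_i\le\|\nu+e\|^2$.

Choose $\theta\in(0,1]$ with $(1+\theta)^2\Gamma'\le\Gamma$. By Lemma 4,
$$\mathbb E\,\Delta(u;\phi^\star)\le\Gamma\|\nu\|^2+(C/\theta)\|\varepsilon^i\|^2+2R'.$$
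This holds for both $i$, which proves (2). ∎

The next result shows that both thresholds are exact for each individual system.

**Theorem 2.** The following hold for every $\alpha$, even if the policy knows both forecasts in full at time 0.

(i) If $0\le\Gamma<\Gamma_{\rm a}$, then $R_T(\alpha,\Gamma)=\Theta(T)$.

(ii) If $0\le\Gamma<\Gamma_{\rm p}$, then $R_T(\alpha,\Gamma)=\Omega(\log T)$, and deterministic policies need $R=\Omega(T)$.

*Proof.* Costs are bounded, so $R_T=O(T)$. Let a policy satisfy (2). In each part we choose a pair $\mathbf p$ of length $n$ and repeat it periodically, so that $[T]$ contains $q=\lfloor T/n\rfloor$ full copies. One forecast will always be exact, so $\alpha$ plays no role. Constants $C'$ may depend on $\mathbf p$, whereas constants $C$ do not.

(i) Choose $\mathbf p$ and $\lambda$ for which $V_\lambda(\mathbf p)-\Gamma\lambda(1-\lambda)\bar I(\mathbf p)$ is a sufficiently large constant. Present the measurements
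$$y_t=\lambda y_t(u;\phi^1)+(1-\lambda)y_t(u;\phi^0).$$
They arise from the truth $\phi^1$ with $\nu_t=(1-\lambda)\delta_t$, and also from the truth $\phi^0$ with $\nu_t=\lambda\delta_t$. The inputs have the same law in both cases. Average the two instances of (2) with weights $\lambda$ and $1-\lambda$, and apply Lemma 2(b,c):
$$\begin{aligned}R&\ge\mathbb E[\lambda\Delta_1(u)+(1-\lambda)\Delta_0(u)]-\Gamma\lambda(1-\lambda)\sum_t\delta_t^2\\&\ge q\big[V_\lambda(\mathbf p)-\Gamma\lambda(1-\lambda)\bar I(\mathbf p)-C\big]-C'=\Omega(T).\end{aligned}$$

(ii) Let $\bar u$ be the optimal plan for the repeated forecast $\phi^1$. Given inputs $u$, call a copy *quiet* if
$$\|u_t-\bar u_t\|+\|d_t(u)-d_t(\bar u)\|\le1/n$$
throughout that copy. By Lemmas 2 and 3, there is $C_1$, independent of $\mathbf p$, such that the numbers
$$a=\Delta_0(u^1(\mathbf p);\mathbf p)-C_1,\qquad b=I(u^1(\mathbf p);\mathbf p)+C_1$$
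have two properties.

- If $q'$ given copies are quiet, then $\Delta_0(u)\ge q'a$. Indeed, these copies and the gaps between them form at most $2q'+1$ intervals, and the regret on each gap is nonnegative.
- On each copy, $\sum_t(\|d_t(\bar u)\|+1/n)^2\le b$.

Since $\Gamma<\Gamma_{\rm p}$, we can choose $\mathbf p$ with $a\ge\Gamma b+2$.

In the *reference run*, the truth is $\phi^1$ and $\nu=0$. Then (2) and Assumption 2 give $\mathbb E\|u-\bar u\|^2\le R/\mu$. Lemma 2(a) gives $\mathbb E\|d(u)-d(\bar u)\|^2\le CR$. The expected number of nonquiet copies is therefore at most $C'R$.

Fix a large integer $M$, depending on $\mathbf p$. For an integer $s$ with $R<s\le q/M$, consider an alternative with truth $\phi^0$ and envelope
$$\nu_t=\begin{cases}\delta_t&\text{on copies }1,\dots,s,\\ \|d_t(\bar u)\|+1/n&\text{on copies }s+1,\dots,Ms,\\0&\text{afterwards.}\end{cases}$$
Let $v_t$ be the projection of $d_t(u)$ onto the ball of radius $\nu_t$. Run the policy with the same random seed as in the reference run. If copies $s+1,\dots,Ms$ are quiet in the reference run, induction on $t$ shows that the two runs coincide through copy $Ms$. If this event had probability at least $1-1/a$, then (2) would give
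$$R\ge(M-1)s\,(a-1-\Gamma b)-\Gamma Cns\ge s,$$
a contradiction.

Thus, in the reference run, each such range contains a nonquiet copy with probability above $1/a$. The ranges for $s=(\lfloor R\rfloor+1)M^j$, $j=0,1,\dots$, are disjoint. Hence
$$C'R\ge\frac1a\Big\lfloor\log_M\frac q{R+1}\Big\rfloor,$$
which implies $R=\Omega(\log T)$.

For a deterministic policy, the reference inputs $u$ are known in advance. The truth $\phi^0$ with $\nu_t=\|d_t(u)\|$ can then reproduce the whole reference run. At most $C'R$ copies are nonquiet, so (2) gives $R\ge2q-C'(R+1)$. Hence $R=\Omega(T)$. ∎

Theorems 1(iii) and 2(i) imply $\Gamma_{\rm a}\le2\Gamma_{\rm p}$. We obtain a classification that does not require short audits.

**Corollary 1.** Exactly one of the following holds.

1. $\Gamma_{\rm p}<\infty$. For some finite gains, a deterministic policy attains (2) with $R=O(1)$.
2. $\Gamma_{\rm a}<\infty=\Gamma_{\rm p}$. For all large gains, $R_T$ is $\Omega(\log T)$ and $O(\log^2T)$. Deterministic policies need $R=\Omega(T)$ for all gains.
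3. $\Gamma_{\rm a}=\infty$. For all gains, $R_T=\Theta(T)$.

Section V shows that both rates in the second case occur.

### B. Revisit LQC

We now drop Assumptions 1 and 2 and consider
$$x_{t+1}=Ax_t+Bu_t+E\phi_t^\star,\qquad y_t=C_yx_t+D_y\phi_t^\star+v_t .$$
Inputs are unconstrained, $(A,B)$ and $(A,E)$ are stabilizable, and $(C_y,A)$ is detectable. The set $\Phi$ is a compact neighborhood of $0$, and $\nu_t\le1$. The cost is
$$\sum_t(x_t^\top Qx_t+u_t^\top R_uu_t)+x_T^\top Px_T,$$
where $Q,R_u\succ0$ and $P$ is the stabilizing solution of the discrete algebraic Riccati equation. Put $\Lambda=R_u+B^\top PB$, $K=\Lambda^{-1}B^\top PA$ and $F=A-BK$. Define
$$G(z)=C_y(zI-A)^{-1}E+D_y,$$
$$L(z)=\Lambda^{1/2}K(zI-A)^{-1}E+\Lambda^{-1/2}B^\top(I-zF^\top)^{-1}PE,$$
$$\Gamma_\star=\inf\{\Gamma\ge0:\ L(z)^*L(z)\preceq\Gamma\,G(z)^*G(z)\text{ whenever }|z|=1,\ z\notin\operatorname{spec}A\}.$$

We first reduce control to estimation. Choose $K_o$ with $A-K_oC_y$ stable, and run the observer
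$$\hat x_{t+1}=A\hat x_t+Bu_t+K_oo_t,\qquad o_t=y_t-C_y\hat x_t,\qquad\hat x_0=x_0 .$$
Let $w^\star=(\phi^\star,v)$, extended by zero to $\mathbb Z$. For a general signal $w=(\phi,v)$, the observer error $e=x-\hat x$ obeys
$$e_{t+1}=Ae_t+E\phi_t-K_oo_t,\qquad o_t=C_ye_t+D_y\phi_t+v_t .$$
This defines a stable causal operator $\mathcal G:w\mapsto o$ that does not involve $u$. Set
$$a_t=\Lambda^{1/2}(u_t+K\hat x_t),\qquad(\mathcal Lw)_t=-\Lambda^{1/2}Ke_t-\Lambda^{-1/2}B^\top\sum_{\tau\ge t}(F^\top)^{\tau-t}PE\phi_\tau .$$

The standard completion of squares [2], [16] expresses the regret as the sum of the squared $\Lambda$-norms of $u_t+Kx_t+\Lambda^{-1}B^\top\sum_{\tau\ge t}(F^\top)^{\tau-t}PE\phi^\star_\tau$. Therefore
$$\Delta(u;\phi^\star)=\sum_{t\in[T]}\|a_t-(\mathcal Lw^\star)_t\|^2.\tag{8}$$
Policies correspond exactly to rules that choose $a_t$ from the forecasts and $o_0,\dots,o_{t-1}$.

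For $\alpha,\Gamma>0$, write $|w|^2=\alpha\|\phi\|^2+\Gamma\|v\|^2$, and let
$$\gamma(\alpha,\Gamma)=\inf_{\mathcal K}\sup_{w\ne0}\frac{\|(\mathcal K\mathcal G-\mathcal L)w\|^2}{|w|^2},\tag{9}$$
where $\mathcal K$ ranges over strictly causal stable rational filters. This $H_\infty$ problem is regret-optimal measurement feedback with one forecast; compare [4].

We need two facts about the symbol $\mathcal G(z)$ on the unit circle.

*It has full row rank.* If $\zeta^*\mathcal G(z)=0$, put $p^*=\zeta^*C_y(zI-A+K_oC_y)^{-1}$. The noise columns give $\zeta^*=p^*K_o$, and the remaining columns give $p^*E=0$. It follows that $p^*(zI-A)=0$. Stabilizability forces $p=0$, and so $\zeta=0$.

*Its kernel identifies $\Gamma_\star$.* For $z\notin\operatorname{spec}A$, the kernel consists of the vectors $(\phi,-G(z)\phi)$, which $\mathcal L(z)$ maps to $-L(z)\phi$. Hence
$$\Gamma\ge\Gamma_\star\iff\|\mathcal Lw\|^2\le\Gamma\|v\|^2\ \text{ for all }w=(\phi,v)\in\ell_2\text{ with }\mathcal Gw=0.\tag{10}$$

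**Theorem 3.** If $\gamma(\alpha,\Gamma)<1$ and $\Gamma>\Gamma_\star$, a deterministic policy with $k=O(\log T)$ guarantees
$$\Delta(u;\phi^\star)\le\alpha\min\{\|\varepsilon^0\|^2,\|\varepsilon^1\|^2\}+\Gamma\|v\|^2+O(1).$$

Above $\Gamma_\star$, the controller thus achieves the same gains as one that is told in advance which forecast is better. Delaying the sensor multiplies $G$ by $z^{-1}$ and leaves $\Gamma_\star$ unchanged.

*Proof.* Call an operator *local* if it has a rational symbol with no poles on the unit circle. Its kernel then decays exponentially. Extending restrictions by zero, for a local $\mathcal A$, a bounded signal $s$ and an interval $\mathcal B$ we have
$$\|\mathcal As_{\mathcal B}-(\mathcal As)_{\mathcal B}\|_1\le C.\tag{11}$$
All signals used by the policy are bounded. Moving a restriction through a local operator therefore changes each quadratic expression below by at most $C$.

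*Step 1: an observable bound on the regret.* Define
$$\mathcal Q(a,r)=\sup\{\|a-\mathcal Lw\|^2-|w|^2:\ \mathcal Gw=r\}.$$
By (10) and continuity, the objective is uniformly strictly concave along $\ker\mathcal G(z)$ for $|z|=1$. Since $\mathcal G(z)$ has full row rank, the KKT matrix is invertible on the circle. Thus $\mathcal Q$ is a quadratic form given by a local operator.

Choose $\mathcal K$ for which the supremum in (9) is below 1. Then $\mathcal Q(\mathcal Kr,r)\le-\varsigma\|r\|^2$ for some $\varsigma>0$. By spectral factorization,
$$\mathcal Q(\mathcal Kr+s,r)=-\|\Pi r\|^2+2\langle s,\mathcal Xr\rangle+\langle s,\mathcal Ys\rangle,$$
where $\Pi,\mathcal X,\mathcal Y$ are local, $\Pi$ is causal, and $\|\Pi r\|^2\ge\varsigma\|r\|^2$.

Let $\bar w\in\ell_2$ have zero noise component. If $w=(\phi,v)$ satisfies $\mathcal Gw=\mathcal G\bar w$, then (10) gives $\|\mathcal L(\bar w-w)\|^2\le\Gamma_\star\|v\|^2$. After decreasing $\varsigma$, we obtain
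$$\mathcal Q(\mathcal L\bar w,\mathcal G\bar w)\le-\varsigma\|\mathcal G\bar w\|^2,\qquad\|\mathcal L\bar w\|\le C\|\mathcal G\bar w\|.\tag{12}$$
The second inequality uses the solution $w$ of least norm.

*Step 2: the policy.* Assume for now that both forecasts are known in full. Put
$$w^i=(\phi^i,0),\qquad r^i=o-\mathcal Gw^i,\qquad a^i=\mathcal Lw^i+\mathcal Kr^i,$$
$$\bar w=w^1-w^0,\qquad d=r^0-r^1=\mathcal G\bar w,\qquad s=a^1-a^0=(\mathcal L-\mathcal K\mathcal G)\bar w .$$
Start both credits at a large constant. In each block, compute (3) and apply $a_t=\lambda a_t^1+(1-\lambda)a_t^0$. The block is complete when $\|d_{\mathcal B}\|^2\ge H$.

Let $\theta_i=\lambda-i$. Then $|\theta_i|=W_i/(W_0+W_1)$ and $a=a^i+\theta_is$ on the block. At its end, subtract from $W_i$ the observable quantity
$$Z_i=-\|(\Pi r^i)_{\mathcal B}\|^2+2\theta_i\langle s_{\mathcal B},\mathcal Xr^i_{\mathcal B}\rangle+\theta_i^2\langle s_{\mathcal B},\mathcal Ys_{\mathcal B}\rangle+C_0|\theta_i| .$$

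Let $\tilde s=\sum_{\mathcal B}\theta_is_{\mathcal B}$, where $\theta_i$ takes its value on each block. Since $\mathcal G(w^\star-w^i)=r^i$, equation (8) gives
$$\Delta(u;\phi^\star)-|w^\star-w^i|^2\le\mathcal Q(\mathcal Kr^i+\tilde s,r^i)=-\|\Pi r^i\|^2+\sum_{\mathcal B}\theta_i\langle s_{\mathcal B},2\mathcal Xr^i+\mathcal Y\tilde s\rangle .$$
By (11), the right side is at most $\sum_{\mathcal B}Z_i$ for a suitable constant $C_0$. It remains to show that the credits stay positive.

*Step 3: the credits stay positive.* Use $\|p\|^2/\lambda+\|p'\|^2/(1-\lambda)\ge\|p-p'\|^2$, followed by (11) and (12):
$$\begin{aligned}\frac{Z_0}{|\theta_0|}+\frac{Z_1}{|\theta_1|}&\le-\|(\Pi d)_{\mathcal B}\|^2+2\langle s_{\mathcal B},\mathcal Xd_{\mathcal B}\rangle+\langle s_{\mathcal B},\mathcal Ys_{\mathcal B}\rangle+2C_0\\&\le\mathcal Q(\mathcal L\bar w_{\mathcal B},\mathcal G\bar w_{\mathcal B})+C\le-\varsigma\|d_{\mathcal B}\|^2+C.\end{aligned}$$
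The same two facts give $\|s_{\mathcal B}\|^2\le C\|d_{\mathcal B}\|^2+C\le CH+C$. Therefore
$$Z_i/|\theta_i|\le-\varsigma\|r^i_{\mathcal B}\|^2+C\|s_{\mathcal B}\|\,\|r^i_{\mathcal B}\|+C\|s_{\mathcal B}\|^2+C\le CH+C .$$

When $H$ exceeds a constant, we conclude that $Z_i/W_i\le C\beta$ in every block, and that $Z_0/W_0+Z_1/W_1\le-\varsigma\beta/2$ in every complete block. Let $p\le2C\beta$ be the sum of the positive parts of the $Z_i/W_i$. By (6), a complete block multiplies $W_0W_1$ by at least $(1-p)(1+p+\varsigma\beta/2)$.

Choose $\beta$ so small that $2C\beta<1$ and this factor is at least 1. Then $W_0+W_1$ never falls below its initial value at the start of a block. Large initial credits therefore keep $H$ large, and the credits stay positive by induction.

Finally, future forecasts enter only through $\mathcal Lw^i$. Truncating them at $k=O(\log T)$ steps changes these signals by at most $1/T$ per step, and hence by at most 1 in $\|\cdot\|_1$. This affects only the constants in Steps 2 and 3. ∎

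Neither condition in Theorem 3 can be relaxed.

**Theorem 4.** If $\gamma(\alpha,\Gamma)>1$ or $\Gamma<\Gamma_\star$, then $R_T(\alpha,\Gamma)=\Omega(T)$. This holds even when the forecasts are known in full and the noise is fixed in advance.

*Proof.* We use the two-block Nehari theorem [17]. For local $\mathcal R_1,\mathcal R_2$, it states that the infimum of $\|[\mathcal R_1-X,\ \mathcal R_2]\|$ over strictly causal stable rational $X$ equals
$$\sup\{\|(\mathcal R_1p+\mathcal R_2p')_{t\le0}\|:\ \|p\|^2+\|p'\|^2=1,\ p_t=0\text{ for }t<0\}.$$
Rescale $w$ so that $|w|$ is its norm. Factor $\mathcal G=\mathcal O\mathcal V$, where $\mathcal O$ and $\mathcal O^{-1}$ are stable and causal and $\mathcal V\mathcal V^*=I$. Complete $\mathcal V$ by rows $\mathcal V_\perp$ to a unitary operator. The theorem, applied to $\mathcal L\mathcal V^*$ and $\mathcal L\mathcal V_\perp^*$, shows that $\gamma>1$ yields a signal $w=(\phi,v)$ with

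(A) $(\mathcal Gw)_t=0$ for $t<0$, and $\|(\mathcal Lw)_{t\le0}\|^2>|w|^2$.

By (10), $\Gamma<\Gamma_\star$ yields a signal with

(B) $\mathcal Gw=0$, and $\|\mathcal Lw\|^2>\Gamma\|v\|^2$.

We may take $w$ finitely supported. To see this, note that $e_{t+1}=Ae_t+E\phi_t$ while $o$ vanishes. The unreachable modes of $(A,E)$ are stable and $e\in\ell_2$, so on this range $e_t$ lies in the reachable subspace. Replace the distant past of $(e,\phi)$ by a short trajectory from zero, and set $v=-C_ye-D_y\phi$ there. In case (B), replace the distant future by a short trajectory to zero in the same way. In case (A), truncate it. These changes preserve the constraint on $\mathcal Gw$ and can be made arbitrarily small.

Scale $w$ so that $\pm w$ is admissible. Choose $n$ so that $w$ is supported in $(-n,n)$ and the strict inequality survives restricting $\mathcal Lw$ to that interval. For $0\le j<\lfloor T/2n\rfloor$, let $w^{(j)}$ be the shift of $w$ to $t_j=(2j+1)n$. Let $(\psi,\tilde v)=\sum_j\sigma_jw^{(j)}$, with independent uniform signs $\sigma_j$, and take $\nu_t=\|\tilde v_t\|$.

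In case (A), let both forecasts be zero and $w^\star=(\psi,\tilde v)$. For $t\le t_j$, the action $a_t$ does not depend on $\sigma_j$. Averaging over this sign gives $\mathbb E\|a_t-(\mathcal Lw^\star)_t\|^2\ge\|(\mathcal Lw^{(j)})_t\|^2$.

In case (B), let $\phi^1=\psi$, $\phi^0=-\psi$ and $w^\star=\sigma(\psi,\tilde v)$, with one more independent sign $\sigma$. One forecast is exact, and $o=0$, so $a$ does not depend on $\sigma$. Averaging over $\sigma$ and then over the $\sigma_j$ gives the same inequality for every $t$ and $j$.

Sum over $t\in(t_j-n,t_j]$ in case (A), and over $t\in(t_j-n,t_j+n)$ in case (B). By (8), each copy contributes a fixed positive amount to $R$. ∎

## V. Examples

### A. A Sensor That Needs Excitation

Take a plant without state, with
$$\mathsf U=\Phi=[0,1],\qquad c=(u-\phi)^2,\qquad g=(\kappa+u)\phi,\qquad\kappa\ge0 .$$
The sensor is weakest when the actuator is idle. Direct calculation gives
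$$V_\lambda=\lambda(1-\lambda)\|\phi^1-\phi^0\|^2,\qquad\bar I=\bar I_1=(1+\kappa)^2\|\phi^1-\phi^0\|^2,$$
$$\Delta_0(u^1)=\|\phi^1-\phi^0\|^2,\qquad I(u^1)=\sum_t(\kappa+\phi_t^1)^2(\phi_t^1-\phi_t^0)^2 .$$
Hence $\Gamma_{\rm a}=(1+\kappa)^{-2}$ and $\Gamma_{\rm p}=\kappa^{-2}$. For $\kappa>0$, this one system passes through all three nonlinear regimes of Table I. For $\kappa=0$, every deterministic policy fails at every gain, while $R_T=\Theta(\log T)$ for each $\Gamma>1$ and large $\alpha$.

### B. A System with Long Audits

Let $u=(u',u'')\in[0,1]^2$, $\phi=(a,b)\in[0,1]^2$, $\mathsf X=[0,1]$ and $x_0=0$, with
$$f=(x+u'')/2,\qquad c=(u'-ab^3)^2+(u'')^2,\qquad g=a\max\{x-1+b,0\}^3 .$$
Assumptions 1 and 2 hold.

**Proposition 1.** For this system, $R_T(\alpha,\Gamma)=\Theta(\log^2T)$ for each $\Gamma>1$ and all large $\alpha$.

*Proof.* The state $1-2^{-t}$ is reachable at time $t$. So $\delta_t$ is at least the gap between the two forecasts of $ab^3$, minus $C2^{-t}$. Thus $\Gamma_{\rm a}\le1$, and Theorem 1 gives the upper bound.

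For the lower bound, suppose (2) holds with $1\le R\le T^{1/4}$. Use the constant forecasts $\phi^1=(0,b)$ and $\phi^0=(1,b)$, with $b=T^{-1/12}$. In the noise-free reference run with truth $\phi^1$, we have $y=0$ and $\mathbb E\|u\|^2\le R$. Call $t$ a *probe* if $x_t>1-b$. Since $1-x_t\ge2^{-j}(1-u''_{t-j})$, a probe requires $u''\ge\frac12$ during the preceding $\lfloor\log_2(1/b)\rfloor-1$ steps. It therefore costs $\Omega(\log T)$.

Fix integers $M\ge4(\Gamma+4)$ and $s\in[T^{3/4},T/M]$. Suppose $[s,Ms)$ contains a probe with probability at most $\frac14$. Then, with probability at least $\frac12$, it contains none and $\|u\|^2\le4R$.

Consider the truth $\phi^0$, with $\nu_t=b^3$ and noise that cancels the output for $t<s$, and with $\nu_t=0$ afterwards. On the event above, this run agrees with the reference run until time $Ms$, and its regret is at least $Msb^6/2-4R$. Hence (2) gives
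$$3R\ge(M/4-\Gamma)sb^6\ge4T^{1/4},$$
a contradiction. Letting $s$ grow by factors of $M^2$, we find $\Omega(\log T)$ well-separated ranges, each containing a probe with probability above $\frac14$. Thus $R=\Omega(\log^2T)$. ∎

## VI. Conclusion

Confidence can be learned from measurements exactly when the information available by probing dominates the cost of hedging. If following a forecast also tests it, the learning cost is bounded. If it does not, logarithmically many random audits suffice, and a logarithmic cost is unavoidable. For LQC, the whole price of not knowing the better forecast is the condition $\Gamma>\Gamma_\star$ and an additive constant.

The results have limits. The nonlinear theorems assume time-invariant contractive dynamics and unrevised forecasts, which is narrower than [1] in those respects. They determine the noise thresholds but not the least $\alpha$, and we do not claim that the audits (1) can be computed efficiently in general. We leave open the behavior exactly at the thresholds, and whether the factor $\log T$ in Theorem 1(ii) is needed when audits are long.

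## References

[1] T. Li, "Learning-augmented control: Adaptively confidence learning for competitive MPC," arXiv:2507.14595, 2025.

[2] T. Li, R. Yang, G. Qu, G. Shi, C. Yu, A. Wierman, and S. H. Low, "Robustness and consistency in linear quadratic control with untrusted predictions," *Proc. ACM Meas. Anal. Comput. Syst.*, 2022.

[3] Y. Lin, J. A. Preiss, E. Anand, Y. Li, Y. Yue, and A. Wierman, "Online adaptive policy selection in time-varying systems: No-regret via contractive perturbations," *NeurIPS*, 2023.

[4] G. Goel and B. Hassibi, "Measurement-feedback control with optimal data-dependent regret," arXiv:2209.06425, 2022.

[5] J. Hajar, O. Sabag, and B. Hassibi, "Regret-optimal control under partial observability," arXiv:2311.06433, 2023.

[6] O. Kjellqvist and A. Rantzer, "Output feedback minimax adaptive control," arXiv:2409.04115, 2024.

[7] O. Kjellqvist, "Minimax performance limits for multiple-model estimation," arXiv:2312.05159, 2023.

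[8] G. Bartók, D. P. Foster, D. Pál, A. Rakhlin, and C. Szepesvári, "Partial monitoring: Classification, regret bounds, and algorithms," *Math. Oper. Res.*, 2014.

[9] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz, "Minimizing regret with label efficient prediction," *IEEE Trans. Inf. Theory*, 2005.

[10] M. G. Coşa and M. Eliáš, "Learning-augmented algorithms for MTS with bandit access to multiple predictors," arXiv:2506.05479, 2025.

[11] D. Blackwell, "An analog of the minimax theorem for vector payoffs," *Pacific J. Math.*, 1956.

[12] D. J. Foster, S. M. Kakade, J. Qian, and A. Rakhlin, "The statistical complexity of interactive decision making," arXiv:2112.13487, 2021.

[13] S. Shin, M. Anitescu, and V. M. Zavala, "Exponential decay of sensitivity in graph-structured nonlinear programs," *SIAM J. Optim.*, 2022.

[14] Y. Lin, Y. Hu, G. Qu, T. Li, and A. Wierman, "Bounded-regret MPC via perturbation analysis: Prediction error, constraints, and nonlinearity," *NeurIPS*, 2022.

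[15] T. Damm, L. Grüne, M. Stieler, and K. Worthmann, "An exponential turnpike theorem for dissipative discrete time optimal control problems," *SIAM J. Control Optim.*, 2014.

[16] D. J. Foster and M. Simchowitz, "Logarithmic regret for adversarial online control," *ICML*, 2020.

[17] B. A. Francis, *A Course in $H_\infty$ Control Theory*, Springer, 1987, Ch. 8 (used here in its discrete-time form).

## Appendix

### A. Proof of Lemma 2

Assumption 1 gives
$$\|x_{t+1}-x_{t+1}'\|\le\rho\|x_t-x_t'\|+C(\|u_t-u_t'\|+\|\phi_t-\phi_t'\|).$$
Since $c$ and $g$ are bounded and Lipschitz, part (a) follows. Restarting from $x_0$ at time $t_0$ changes the cost and output at time $t\ge t_0$ by at most $C\rho^{t-t_0}$, uniformly in $u$. Thus $J_\lambda$ is within $Cq$ of the sum of its restarted pieces. The same holds for its minimum, because the input set is a product. This proves (b).

Uniform bounds survive the maxima and minima in (1), which gives the first claim of (c). The second follows from (a), since inputs up to time $t-m$ change $d_t$ by at most $C\rho^m$. ∎

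### B. Proof of Lemma 3

Consider two runs, each started from $x_0$ on its own time interval. Let $e_t=\|u_t-u_t'\|+\|\phi_t-\phi_t'\|$ where both are defined, $e_t=1$ where exactly one is defined, and $e_t=0$ elsewhere. We claim that at every common time $s$,
$$\|\nabla_{u_s}J(u;\phi)-\nabla_{u_s}J(u';\phi')\|\le C\sum_t\rho^{|s-t|}e_t.\tag{13}$$

The gradient is $\partial_uc+(\partial_uf)^\top p_{s+1}$. The costates satisfy $p_t=\partial_xc+(\partial_xf)^\top p_{t+1}$ with terminal value zero, so they are bounded. Moreover,
$$\|x_t-x_t'\|\le C\sum_{r<t}\rho^{t-r}e_r,\qquad\|p_t-p_t'\|\le\rho\|p_{t+1}-p_{t+1}'\|+C(\|x_t-x_t'\|+e_t).$$
Differences between the endpoints of the intervals are covered by the entries $e_t=1$. Iterating, and using $\sum_{j\ge\max\{s,t\}}\rho^{2j-s-t}\le C\rho^{|s-t|}$, proves (13). The bound extends to $J_\lambda$ when $e_t$ includes the differences of both forecasts.

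Now let $u$ and $u'$ minimize the objectives $J_\lambda$ and $J'_\lambda$ of two restrictions of the same pair. Fix a common time $t_0$, and let $r$ be its distance from the set of times that belong to exactly one restriction. Put $S_j=[t_0-j,t_0+j]$.

For $j<r$, exchange the entries of $u$ and $u'$ on $S_j$. By Assumption 2, the sum of the two objectives increases by at least $2\mu\sum_{s\in S_j}e_s^2$. Write each increase as an integral of the gradient, parameterizing the two segments so that they agree on $S_j$. Then (13) gives
$$2\mu\sum_{s\in S_j}e_s^2\le C\sum_{s\in S_j}e_s\sum_{t\notin S_j}\rho^{|s-t|}e_t .$$
By the Cauchy–Schwarz inequality,
$$\sum_{s\in S_j}e_s^2\le CY_j,\qquad Y_j:=\sum_{t\notin S_j}\rho^{\operatorname{dist}(t,S_j)}e_t^2 .$$
Let $X_j=\sum_{s\in S_j}e_s^2+Y_j$, so that $X_j\le(C+1)Y_j$. Then
$$X_{j+1}=X_j+(\rho^{-1}-1)Y_j\ge(1+\varsigma)X_j$$
for a constant $\varsigma>0$. Since $e_{t_0}^2\le X_0$ and $X_r\le C(r+1)$, we obtain $\|u_{t_0}-u'_{t_0}\|\le C\sigma^r$ for a constant $\sigma\in(0,1)$.

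Comparing $\mathbf p$ with $\mathbf p_{\mathcal B}$ and summing over $t_0\in\mathcal B$ proves the lemma for $u^\lambda(\mathbf p)$. Comparing $\mathbf p$ with a window gives $\|\hat u_t^\lambda-u_t^\lambda(\mathbf p)\|\le C\sigma^k\le C/T$ for $k\ge\log T/\log(1/\sigma)$. This proves it for $\hat u^\lambda$. ∎

### C. Proof of Lemma 4

By (13), $\|\nabla J(u;\phi)-\nabla J(u;\phi')\|\le C\|\phi-\phi'\|$ for every $u$. Let $u^\star$ minimize $J(\cdot;\phi)$, and put $X=\Delta(u;\phi')$ and $Y=\Delta(u^\star;\phi')$. Assumption 2 gives $\|u-u^\star\|\le(\sqrt X+\sqrt Y)/\sqrt\mu$. Integrating from $u^\star$ to $u$,
$$\Delta(u;\phi)\le X-Y+C\|\phi-\phi'\|(\sqrt X+\sqrt Y)\le(1+\theta)X+(C/\theta)\|\phi-\phi'\|^2.\qquad∎$$

### D. Proof of Lemma 1

(a) Fix $u^\circ\in\mathsf U$. Under either forecast, the state depends on the inputs only through $\xi_t=\sum_{j=1}^tA^{j-1}B(u_{t-j}-u^\circ)$. This vector lies in the compact convex set $\mathsf R$ of all such infinite sums. For fixed $u_t$, the gap $d_t$ is a polynomial of bounded degree in $\xi_t$. Norms on polynomials of bounded degree on the affine hull of $\mathsf R$ are equivalent. Hence the Lipschitz constant of $d_t$ on $\mathsf R$ is at most $C\max_{\mathsf R}\|d_t\|$.

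For $t\ge m$, the $m-1$ inputs before time $t$ can bring $\xi_t$ within $C\rho^m$ of any point of $\mathsf R$, whatever the earlier inputs were. Thus $\delta_{m,t}\ge(1-C\rho^m)\delta_t$. For $t<m$ we have $\delta_{m,t}=\delta_t$.

(b) For $r,s\le t$, differentiating the state recursion twice gives
$$\Big\|\frac{\partial^2y_t}{\partial u_r\,\partial\phi_s}\Big\|\le C\sum_{j=\max\{r,s\}}^t\rho^{t-j}\rho^{j-r}\rho^{j-s}\le C\rho^{(t-r)/2}\rho^{(t-s)/2}.$$
Integrating over the parameters and over the inputs with $r\le t-m$, we get
$$\delta_t-\delta_{m,t}\le C\rho^{m/2}\sum_{s\le t}\rho^{(t-s)/2}\|\phi_s^1-\phi_s^0\| .$$
Therefore $\bar I^{1/2}-\bar I_m^{1/2}\le C\rho^{m/2}\|\phi^1-\phi^0\|\le C\rho^{m/2}(\bar I+1)^{1/2}$. Taking $m$ large gives short audits. ∎
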